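# A Neyman–Pearson Lemma for Robust Learning: Optimal Margins from Wasserstein Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Wasserstein geodesics determine the most robust classifiers for well-separated log-concave data. (1) Each geodesic between two subpopulations defines a 1-Lipschitz score. For every classifier, some thresholding of these scores matches its margin at almost every data point, up to a small loss. The loss is of order $\sigma^2/W$ for strongly log-concave subpopulations of scale $\sigma$ at Wasserstein distance $W$, in any dimension, and this order is sharp. It is of order at most $\sigma^2d^{1/4}/W$ for general log-concave subpopulations in $\mathbb R^d$. (2) The margin that an arbitrary score gives up against its best competitor equals, up to a small error, the shortfall of its rise along the geodesic. (3) We obtain the optimal robust error at all radii, with an explicit asymptotic formula for two Gaussians with different covariances. The conclusion of (2) fails if log-concavity is weakened to a Poincaré inequality.

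## 1 Introduction

In standard classification, the Neyman–Pearson lemma says that every classifier is matched by a threshold of one statistic, the likelihood ratio. Adversarial classification has no such statistic in general. The optimal classifier solves a transport problem whose cost depends on the attack radius, and few cases have been solved explicitly.

Zhu et al. (2023) proposed to measure and improve robustness along the Wasserstein geodesic between the classes, an object that involves no attack radius. They justified this for two isotropic Gaussians, linear classifiers and an adversary restricted to Gaussian distributions. They left open a theory beyond Gaussians and the role of barycenters of more than two classes. Their proposal raises a basic question: *does the geodesic between the classes determine their most robust classifiers?*

We prove that it does for well-separated log-concave classes and their finite mixtures. A score built from the geodesic takes the place of the likelihood ratio. The comparison with other classifiers has four features.

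(a) The competitor is an arbitrary deterministic classifier.

(b) Margins are compared point by point, so one statement covers all attack radii and class priors.

(c) For strongly log-concave data, the loss is independent of the dimension and decreases as the classes move apart.

(d) Geodesics between pairs suffice for any number of classes.

### 1.1 Related Work

**Optimal robust classifiers.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust error as a transport cost. They solve it for Gaussians with a common covariance and for some univariate families. The closest predecessor of our main theorem is Lemma 4.2 of Dobriban et al. (2020). It combines Gaussian isoperimetry with the Neyman–Pearson lemma to show that halfspaces match the robust error of every classifier in the isotropic Gaussian model.

At a fixed radius, thresholds of one function are optimal for all priors (Huber and Strassen, 1973; Li and Telgarsky, 2023), but that function depends on the radius. García Trillos and Murray (2020) study how the optimal boundary moves with the radius. García Trillos et al. (2022) give a multimarginal formulation for randomized multiclass rules. Emmanouilidis et al. (2026) construct certified classifiers for Gaussian mixtures.

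Serrurier et al. (2021) and Béthune et al. (2022) use Kantorovich–Rubinstein potentials as classifiers. By duality, these maximize the *mean* signed margin. We show that, under log-concavity, nearly maximizing this mean gives a pointwise guarantee against every competitor.

**Concentration along geodesics.** Between strongly log-concave endpoints, geodesics satisfy a sharp Poincaré inequality due to Han and Zhu (see Han and Zhu, 2026, §2.4). They also satisfy a sharp Talagrand inequality (Gozlan et al., 2026), which we use as an input.

For general log-concave endpoints we use the Hessian metric of the Brenier potential. Kolesnikov (2014) proved that it has nonnegative curvature in the Bakry–Émery sense. For a Gaussian source, he bounded its Poincaré constant by the diameter of the target, using the theorem of Milman (2009). Klartag and Kolesnikov (2015) controlled the variation of the Hessian itself. Our $d^{1/4}$ estimate combines these tools with a new weighted bound.

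### 1.2 Contributions

The main result is Theorem 3.2, the pointwise comparison of margins. Theorem 3.4 characterizes nearly optimal scores by their performance along the geodesic. Theorem 4.5 computes the optimal robust error. The proofs rest on a four-point inequality (Lemma 4.2) and a concentration bound for the optimal coupling of any two log-concave measures (Theorem 4.3). Section 5 gives lower bounds. All results concern population distributions and Euclidean attacks.

## 2 Preliminaries

We write $a_+=\max(a,0)$. The letter $C$ denotes universal constants, which may change from line to line.

**Margins and robust error.** The data distribution is a mixture $\sum_{i=1}^N w_iP_i$ on $\mathbb R^d$. Subpopulation $P_i$ carries a label $k_i$, and at least two labels occur. A classifier is a Borel map $h$ from $\mathbb R^d$ to the labels. Its *margin* and *robust error* are
$$M_h(x,k)=\inf\{|x-z|:h(z)\ne k\},\qquad R_\varepsilon(h)=\sum_i w_iP_i\big(M_h(x,k_i)\le\varepsilon\big).$$
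For $1\le p<\infty$, the *distributionally robust error* $R_{p,\varepsilon}(h)$ is the supremum of the error of $h$ over label-preserving random perturbations $X\mapsto X'$ with $\mathbb E|X'-X|^p\le\varepsilon^p$.

A *score* is a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$. With two classes $P_0,P_1$, the sign of $f$ has margin at least $f$ on class 1 and at least $-f$ on class 0.

**Log-concave subpopulations.** We assume that all subpopulations satisfy one of the following conditions.

- **(S)** The density is $e^{-V}$, where $V-|x|^2/(2\sigma^2)$ is convex and may take the value $+\infty$.
- **(L)** The density is log-concave, and $\operatorname{Var}F\le\sigma^2\,\mathbb E|\nabla F|^2$ for all $F$ locally Lipschitz in the interior of the support.

Condition (S) includes all nondegenerate Gaussians with covariance at most $\sigma^2I$, and it implies (L). Every log-concave density satisfies (L) with $\sigma^2\le C\log(d+1)\|\mathrm{Cov}\|_{\rm op}$ (Klartag, 2023).

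**Optimal transport and geodesics.** Let $P_0,P_1$ satisfy (L), with $W=W_2(P_0,P_1)>0$. Their optimal coupling $\pi$ is the law of $(X,Y)=(X,\nabla\Phi(X))$, where $\Phi$ is convex. The geodesic $\mu_t$ is the law of $X_t=(1-t)X+tY$.

Let $U_0$ and $U_1$ be the functions $(|x|^2-2\Phi(x))/(2W)$ and $(|y|^2-2\Phi^*(y))/(2W)$, centered under $P_0$ and $P_1$ respectively. They are finite on the interiors $\Omega_0,\Omega_1$ of the supports. Since
$$|\nabla U_0(X)|=|\nabla U_1(Y)|=|X-Y|/W,\tag{1}$$
condition (L) gives $\mathbb E U_i^2\le\sigma^2$. The Fenchel–Young inequality reads
$$|x-y|^2\ge W^2+2W\big(U_0(x)+U_1(y)\big),\qquad\text{with equality }\pi\text{-a.s.}\tag{2}$$

## 3 Optimal robustness by interpolation

### 3.1 Geodesic classifiers: a complete family

**Definition 3.1 (Geodesic score and classifier).** Put $r_i=W/2+U_i-4U_i^2/W$. The *geodesic score* from $P_0$ to $P_1$ is
$$f^*(z)=\inf_{x\in\Omega_0}\{|z-x|-r_0(x)\}.$$
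For a mixture, orient each pair $\{i,j\}$ with $k_i\ne k_j$. Let $f_{ij}$ be the geodesic score from $P_j$ to $P_i$, and set $f_{ji}=-f_{ij}$. Given offsets $c_{ij}=-c_{ji}$, put
$$F_i^c=\min_{j:\,k_j\ne k_i}(f_{ij}+c_{ij}).$$
The *geodesic classifier* $h_c$ outputs $k_i$ wherever $F_i^c>0$, and a fixed label where no $F_i^c$ is positive.

Lemma 4.4 shows that $f^*$ is a score. The classifier is well defined because $F_i^c+F_j^c\le0$ when $k_i\neq k_j$. Since $F_i^c$ is 1-Lipschitz, it certifies the margin:
$$M_{h_c}(x,k_i)\ge F_i^c(x)_+ .\tag{3}$$

**Theorem 3.2 (Neyman–Pearson lemma for margins).** Suppose $W=\min_{k_i\ne k_j}W_2(P_i,P_j)>0$. For every nonconstant classifier $h$ there are offsets $c$ such that, for every $i$ and every $\eta\in(0,1)$,
$$P_i\Big(M_h(x,k_i)\le\big(F_i^c(x)+\delta(\eta)\big)_+\Big)\ge1-\eta,$$
where
$$\delta(\eta)=\frac{C\sigma^2\log(N/\eta)}{W}\ \text{ under (S)},\qquad \delta(\eta)=\Big(\frac N\eta\Big)^{C}\frac{\sigma^2d^{1/4}}{W}\ \text{ under (L)}.$$
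In particular, $M_{h_c}\ge M_h-\delta(\eta)$ on all but an $\eta$-fraction of every subpopulation.

**Remark.** The margin of any classifier has standard deviation at most $\sigma$ on each subpopulation. Its robust error can therefore change by a constant over a range of radii of length $\sigma$, so a comparison of errors needs a loss $o(\sigma)$. For fixed $N$ and $\eta$, the theorem gives this when $W\gg\sigma$ under (S), and when $W\gg\sigma d^{1/4}$ under (L). Classes that differ by a constant amount per coordinate have $W\asymp\sigma\sqrt d$. The two losses are then $O(\sigma d^{-1/2})$ and $O(\sigma d^{-1/4})$.

**Corollary 3.3 (All radii at once).** The same classifier $h_c$ satisfies
$$R_\varepsilon(h_c)\le R_{\varepsilon+\delta(\eta)}(h)+\eta$$
for all $\varepsilon\ge0$, all $\eta$ and all mixture weights. Under (S), for every $p\in[1,\infty)$ it also satisfies
$$R_{p,\varepsilon}(h_c)\le R_{p,\varepsilon+\delta_p}(h),\qquad \delta_p=C\sigma^2(p+\log N)/W.$$

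At this accuracy, optimization over all classifiers reduces to choosing one number per pair of subpopulations. No barycenter of three or more distributions is needed.

### 3.2 Performance along the geodesic: a characterization

Consider two classes. For any score $f$, the curve $t\mapsto\mathbb E f(X_t)$ is $W$-Lipschitz. Define the *geodesic deficit* as the shortfall of its total rise:
$$\Delta(f)=\int_0^1\Big(W-\frac d{dt}\mathbb Ef(X_t)\Big)dt=W-\mathbb E_{P_1}f+\mathbb E_{P_0}f .$$
Define the *regret* as the certified margin lost to the strongest competing score, after the best choice of offset:
$$\operatorname{Regret}(f)=\sup_{g\text{ score}}\ \inf_{c\in\mathbb R}\ \Big\{\mathbb E_{P_1}(g-f-c)_++\mathbb E_{P_0}(f+c-g)_+\Big\}.$$
Gains at one point do not offset losses at another. The competitors include the signed distance to the boundary of any nonconstant classifier.

**Theorem 3.4 (Regret equals geodesic deficit).** Every score $f$ satisfies
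$$\Delta(f)-\frac{8\sigma^2}{W}\ \le\ \operatorname{Regret}(f)\ \le\ \Delta(f)+\begin{cases}16\sigma^2/W&\text{under (S)},\\ C\sigma\,(\sigma d^{1/4}/W)^{\gamma}&\text{under (L)},\end{cases}$$
where $\gamma>0$ is a universal constant.

This gives a guarantee for geodesic data augmentation with the linear loss analyzed by Zhu et al. (2023). Give $X_t$ the soft label $2t-1$. Draw $t$ independently from a law that is symmetric about $1/2$ and has mass at least $1/2$ on $\{0,1\}$, so that at least half of the data are clean. The augmented loss is $\mathcal L(f)=-\mathbb E[(2t-1)f(X_t)]$.

**Corollary 3.5 (Training on the geodesic).** Under (L), a score that minimizes $\mathcal L$ among all scores to within $\zeta$ has $\Delta(f)\le4\zeta+16\sigma^2/W$. Under (S), its regret is therefore at most $4\zeta+32\sigma^2/W$.

**Remark.** This training problem involves no adversary and no radius. The corollary allows all the data to be clean, so it does not say that interior samples are necessary.

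## 4 Theoretical analysis

### 4.1 From concentration of the coupling to margins

Define the *slack* of a score by
$$S_f(x,y)=\frac{|x-y|^2+W^2}{2W}-f(y)+f(x).$$
Then
$$S_f(x,y)\ge|x-y|-f(y)+f(x)\ge0,\qquad \mathbb E_\pi S_f=\Delta(f).\tag{4}$$

**Definition 4.1.** The *exchange cost* of the optimal coupling is
$$\kappa(\eta)=\sup_{\pi(A),\,\pi(B)\ge\eta}\ \inf_{(x,y)\in A,\ (x',y')\in B}\langle x-x',y-y'\rangle .$$

The inner product is half the extra squared cost incurred when two coupled pairs exchange partners.

**Lemma 4.2 (Transfer).** Assume (L), and let $f,g$ be scores. There are $c\in\mathbb R$ and functions $Z_0,Z_1\ge0$ of $(x,y)$ such that
$$\big(g(y)-f(y)-c\big)_++\big(f(x)+c-g(x)\big)_+\le S_f+Z_0+Z_1,$$
and $\pi(Z_i>b(\eta))\le\eta$ for all $\eta\in(0,1)$, where
$$b(\eta)=\min\{\kappa(\eta)/W,\ C\sigma\log(2/\eta)\}.$$

**Theorem 4.3 (Exchange cost of log-concave measures).**

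(a) Under (S), $\kappa(\eta)\le8\sigma^2\log(1/\eta)$.

(b) Under (L), $\kappa(\eta)\le(2/\eta)^C\sigma^2d^{1/4}$.

Part (a) follows directly from Gozlan et al. (2026). Part (b) is the main technical step. A bound of order $\sigma^2\sqrt d$, the scale suggested by diameter estimates, would give only a loss of order $\sigma$ when $W\asymp\sigma\sqrt d$.

The remaining ingredient is that the geodesic score has small slack.

**Lemma 4.4 (The geodesic score).** Under (L), $f^*$ is a score and $\Delta(f^*)\le8\sigma^2/W$. Put
$$\xi_0=-f^*(X)-W/2-U_0(X),\qquad \xi_1=f^*(Y)-W/2-U_1(Y).$$
Then $S_{f^*}(X,Y)=-\xi_0-\xi_1$. Under (S), $|\xi_0|+|\xi_1|\le C\sigma^2\log(2/\eta)/W$ with probability at least $1-\eta$.

**Remark.** Small slack also means that a nearly shortest attack follows the geodesic. Suppose $f(x)+c<0<f(y)+c$, and let $z$ be the last zero of $f+c$ on the segment from $x$ to $y$. Then $|z-y|\ge f(y)+c$, so (4) gives $|x-z|\le|f(x)+c|+S_f(x,y)$. No attack on $x$ is shorter than $|f(x)+c|$.

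### 4.2 The optimal robust error

For two classes, let $R_\varepsilon^*=\inf_hR_\varepsilon(h)$. Define the one-dimensional quantity
$$\rho(\varepsilon)=\inf_{c\in\mathbb R}\Big\{w_0P_0\big(W/2+U_0-c\le\varepsilon\big)+w_1P_1\big(W/2+U_1+c\le\varepsilon\big)\Big\}.$$

**Theorem 4.5.** (a) Assume (S). For all $\varepsilon\ge0$ and $\eta\in(0,1)$, with $\delta=C\sigma^2\log(2/\eta)/W$,
$$\rho(\varepsilon-\delta)-\eta\le R^*_\varepsilon\le\rho(\varepsilon+\delta)+\eta .$$

(b) Let $P_i=N(m_i,\Sigma_i)$ with $0\prec\Sigma_i\preceq\sigma^2I$, and suppose $W\ge2\sigma$. Put $m=m_1-m_0$ and
$$s_i^2=\frac1{W^2}\Big(m^\top\Sigma_im+\tfrac12\big\|\Sigma_i-(\Sigma_i^{1/2}\Sigma_{1-i}\Sigma_i^{1/2})^{1/2}\big\|_F^2\Big).$$
With $Q$ the standard normal upper tail,
$$\sup_{\varepsilon\ge0}\left|R_\varepsilon^*-\inf_c\Big\{w_0Q\Big(\frac{W/2-c-\varepsilon}{s_0}\Big)+w_1Q\Big(\frac{W/2+c-\varepsilon}{s_1}\Big)\Big\}\right|\le\frac{C\sigma^2\log(W/\sigma)}{W\min(s_0,s_1)} .$$
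Moreover, $s_i^2\ge\lambda_{\min}(\Sigma_i)/2$.

**Remark.** The covariances need not commute, and the means may coincide. If all eigenvalues are of order $\sigma^2$, the error is $O((\sigma/W)\log(W/\sigma))$, uniformly in the dimension.

## 5 Examples and Discussion

**Proposition 5.1 (Sharpness).**

(a) Let $P_0=N(0,\sigma^2I_2)$ and $P_1=N(We_1,\sigma^2I_2)$ with $W\ge\sigma$. Every score has regret at least $\sigma^2/(3W)$.

(b) For all large even $d$, there are two distributions on $\mathbb R^d$ with Poincaré constants at most 4 and $W=(1+o(1))\sqrt d$ for which every score has regret at least $1/12$.

Under (S), Theorem 3.4 and Lemma 4.4 give $\operatorname{Regret}(f^*)\le24\sigma^2/W$. Part (a) shows that no score improves this order. Log-concave classes with the parameters of part (b) would have $\operatorname{Regret}(f^*)\to0$. Thus concentration of each class separately does not ensure that one score serves against all competitors.

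## 6 Conclusion and Future Work

For well-separated log-concave subpopulations, thresholds of pairwise geodesic scores nearly match the margins of every classifier. Performance along the geodesic measures how far any other score is from this property.

We do not know whether the factor $d^{1/4}$, or the polynomial dependence on $\eta$, is needed in Theorem 4.3(b). The four-point argument uses the Euclidean inner product, so other norms remain open. We have not addressed randomized classifiers, or the statistical and computational cost of finding the scores.

# Appendix

## A Theoretical results

### A.1 Results used from the literature

**(F1)** Under (S), $W_2^2(\nu,\mu_t)\le2\sigma^2\,\mathrm{KL}(\nu\|\mu_t)$ for all $t\in[0,1]$ and all probability measures $\nu$ (Gozlan et al., 2026).

**(F2)** Suppose a probability measure on $\mathbb R^d$ or on a Riemannian manifold has Poincaré constant at most $s^2$. Then $\mathbb E\exp(|F-\mathbb EF|/(Cs))\le2$ for every 1-Lipschitz $F$. Two sets of measure at least $\eta$ are at distance at most $Cs\log(2/\eta)$ (Gromov and Milman, 1983).

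**(F3)** Consider a complete Riemannian manifold with a smooth positive probability density and nonnegative Bakry–Émery tensor. Suppose $\inf_c\mathbb E|F-c|\le s$ for every 1-Lipschitz $F$. Then every locally Lipschitz $F$ satisfies $\operatorname{Var}F\le Cs^2\,\mathbb E|\nabla F|^2$ and $\inf_c\mathbb E|F-c|\le Cs\,\mathbb E|\nabla F|$ (Milman, 2009).

**(F4)** Let $P_i=e^{-V_i}dx$, with $V_i$ smooth and $aI\preceq D^2V_i\preceq bI$ for some $0<a\le b$. Then $\nabla\Phi$ is a smooth diffeomorphism, and $H=D^2\Phi$ is bounded above and below by positive multiples of $I$ (Caffarelli, 1992, 2000). The weighted manifold $(\mathbb R^d,H,P_0)$ is thus complete. Its Bakry–Émery tensor is nonnegative (Kolesnikov, 2014, Theorem 1.1).

**(F5)** On a complete connected manifold with a smooth positive probability density, the weighted Laplacian $L$ is essentially self-adjoint on $C_c^\infty$. The space $L(C_c^\infty)$ is dense among mean-zero $L^2$ functions (Strichartz, 1983; see also Klartag and Kolesnikov, 2015, Lemma 4.1).

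**(F6)** Under (S), the logarithmic Sobolev inequality gives $\|F-\mathbb EF\|_p\le\sigma\sqrt p\,\|\nabla F\|_p$ for $p\ge2$ (Aida and Stroock, 1994).

**(F7)** Let $U$ be centered with variance $s^2>0$. Suppose a random variable $\tau$ satisfies $\mathbb E[U\varphi(U)]=\mathbb E[\tau\varphi'(U)]$ for all $C^1$ functions $\varphi$ with bounded derivative. Then $d_{TV}(U,N(0,s^2))\le2\,\mathbb E|\tau-s^2|/s^2$ (Stein's method; see Chatterjee, 2009).

### A.2 Proof of Lemma 4.2

**Step 1: a four-point inequality.** Write $S=S_f$ and $u=g-f$. Since $g$ is 1-Lipschitz, (4) gives
$$u(y)-u(x)\le S(x,y)\qquad\text{for all }x,y.\tag{5}$$
Expanding the squares,
$$S(x,y')+S(x',y)=S(x,y)+S(x',y')+\langle x-x',y-y'\rangle/W.\tag{6}$$
Put $\alpha(x,y)=u(x)+S(x,y)$ and $\beta(x,y)=u(y)-S(x,y)$. We claim that
$$\beta(x',y')-\alpha(x,y)\le\min\Big\{\frac{\langle x-x',y-y'\rangle}W,\ 2|y-y'|\Big\}.\tag{7}$$
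For the first bound, apply (5) to $(x,y')$, and then use (6) and $S(x',y)\ge0$. For the second, note that $\beta(x',y')\le u(y')$, that $\alpha(x,y)\ge u(y)$ by (5), and that $u$ is 2-Lipschitz.

**Step 2: the offset.** The function $s\mapsto\pi(\alpha\le s)-\pi(\beta>s)$ is nondecreasing and right-continuous, with limits $-1$ and $1$. Let $c$ be the smallest point at which it is nonnegative. Then
$$\pi(\beta>c)\le\pi(\alpha\le c),\qquad\pi(\alpha<c)\le\pi(\beta\ge c).\tag{8}$$
Set $Z_1=(\beta-c)_+$ and $Z_0=(c-\alpha)_+$.

Suppose $s\ge0$ and $\pi(Z_1>s)\ge\eta$. By (8), both $A=\{\alpha\le c\}$ and $B=\{\beta>c+s\}$ have mass at least $\eta$. The left side of (7) exceeds $s$ on $A\times B$. Definition 4.1 gives $s\le\kappa(\eta)/W$, and (F2) for $P_1$ gives $s\le C\sigma\log(2/\eta)$. Hence $\pi(Z_1>s)<\eta$ for every $s>b(\eta)$, which yields $\pi(Z_1>b(\eta))\le\eta$. For $Z_0$, use $A=\{\alpha<c-s\}$ and $B=\{\beta\ge c\}$.

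**Step 3: the loss.** The quantity to be bounded is $(u(y)-c)_++(c-u(x))_+$. If both terms are positive, their sum is at most $S$ by (5). If only the first is positive, it equals $S+\beta-c$. If only the second is positive, it equals $S+c-\alpha$. ∎

### A.3 Proof of Theorem 4.3

**Part (a).** Let $\pi(A),\pi(B)\ge\eta$. The laws of $X_{1/2}$ conditioned on $A$ and on $B$ have densities at most $1/\eta$ with respect to $\mu_{1/2}$. By (F1) and the triangle inequality, their squared $W_2$ distance is at most $8\sigma^2\log(1/\eta)$. The claim follows from
$$\langle x-x',y-y'\rangle\le\Big|\frac{x+y}2-\frac{x'+y'}2\Big|^2 .$$

**Part (b).** Put $\Lambda=\sigma^2d^{1/4}$. We will join any two large sets by a path that is short in the Hessian metric and along which the Hessian changes by a bounded factor.

**Step 0: reduction to smooth measures.** Convolve each $P_i$ with $N(0,a_nI)$, where $\sigma^2\ge a_n\to0$. Multiply the result by $e^{-b_n|x|^2}$ and normalize, where $b_n\to0$ is positive and so small that the density grows by a factor of at most 2. The resulting measures satisfy the hypotheses of (F4). Under them, 1-Lipschitz functions have variance at most $4\sigma^2$. By (F3), they have Poincaré constants at most $C\sigma^2$ and satisfy
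$$\inf_c\int|F-c|\,dP_i\le C\sigma\int|\nabla F|\,dP_i.\tag{9}$$

They converge in $W_2$, so their optimal couplings $\pi_n$ converge weakly to the unique optimal coupling $\pi$. Given $A$ and $B$ of $\pi$-mass at least $\eta$, choose compact subsets of mass greater than $\eta/2$. Any open neighborhoods of these subsets have $\pi_n$-mass greater than $\eta/2$ for large $n$. The inner product is uniformly continuous on bounded sets, so $\kappa(\eta)\le\limsup_n\kappa_n(\eta/2)$.

It therefore suffices to treat the smooth measures. Translations do not change $\kappa$, so we also assume that $P_0$ is centered. Write $T=\nabla\Phi$ and $H=D^2\Phi$.

**Step 1: two Bochner identities.** This step is known; compare Klartag and Kolesnikov (2015, Lemma 3.1) and Han and Zhu (2026). For $P=e^{-V}dx$ and a smooth compactly supported vector field $v$, put $\operatorname{div}_Pv=\operatorname{div}v-\langle\nabla V,v\rangle$. Two integrations by parts give
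$$\int(\operatorname{div}_Pv)^2\,dP=\int\Big[\operatorname{tr}\big((Dv)^2\big)+\langle D^2V\,v,v\rangle\Big]dP.\tag{10}$$

For $u\in C_c^\infty$, define
$$\tilde u=u\circ T^{-1},\qquad v=H^{-1}\nabla u=(\nabla\tilde u)\circ T,\qquad Lu=\operatorname{div}_{P_0}v.$$
Thus $L$ is the weighted Laplacian of $(\mathbb R^d,H,P_0)$. Consider the symmetric matrices
$$J_0=H^{1/2}(D^2\tilde u\circ T)H^{1/2},\qquad J_1=H^{-1/2}(D^2u)H^{-1/2}.$$
The Jacobian $Dv=(D^2\tilde u\circ T)H$ is similar to $J_0$, so
$$\operatorname{tr}\big((Dv)^2\big)=\|J_0\|_F^2\ge0.\tag{11}$$
Likewise, the Jacobian of $\tilde v=(\nabla u)\circ T^{-1}$ at $T(x)$ is similar to $J_1(x)$. For test functions $\varphi$,
$$\int\langle\nabla\varphi,\tilde v\rangle\,dP_1=\int\langle\nabla(\varphi\circ T),v\rangle\,dP_0,$$
so $(\operatorname{div}_{P_1}\tilde v)\circ T=Lu$. Applying (10) to $(P_0,v)$ and to $(P_1,\tilde v)$ gives $\int\|J_i\|_F^2\,dP_0\le\int(Lu)^2\,dP_0$ for $i=0,1$.

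Differentiate $\nabla u=Hv$ and use the symmetry of $D^3\Phi$. This gives $D^2u=H\,Dv+\partial_vH$, that is, $H^{-1/2}(\partial_vH)H^{-1/2}=J_1-J_0$. Therefore
$$\int\big\|H^{-1/2}(\partial_vH)H^{-1/2}\big\|_F^2\,dP_0\le4\int(Lu)^2\,dP_0.\tag{12}$$

**Step 2: the Hessian metric has Poincaré constant at most $C\Lambda$.** We add convexity to $P_0$ while keeping $H$ fixed. Let
$$\Psi(x)=\frac{\sqrt{\sigma^2d+|x|^2}}{C_0\sigma},\qquad\chi=\frac{e^{-\Psi}}{\int e^{-\Psi}dP_0},\qquad\widehat P=\chi P_0 .$$
The function $\Psi$ is $1/(C_0\sigma)$-Lipschitz. For a large universal constant $C_0$, (F2) gives $\int e^{2|\Psi-\mathbb E\Psi|}\,dP_0\le2$, and hence $\int\chi^{-2}\,dP_0\le4$. In particular,
$$\|\cdot\|_{L^1(P_0)}\le C\|\cdot\|_{L^2(\widehat P)}.\tag{13}$$
Moreover,
$$D^2\Psi\succeq\lambda(x)I,\qquad\lambda(x)=\frac{\sigma d}{C_0(\sigma^2d+|x|^2)^{3/2}} .$$
The Poincaré inequality and (F2) give $\int|x|^6\,dP_0\le C(\sigma^2d)^3$. Thus $\int\lambda^{-2}\,dP_0\le C\sigma^4d$, and Cauchy–Schwarz gives
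$$\int(\lambda\chi)^{-1}\,dP_0\le C\sigma^2\sqrt d.\tag{14}$$

Let $\widehat Lu=\operatorname{div}_{\widehat P}v$. By (10) for $\widehat P$ and by (11), $\int\lambda|v|^2\,d\widehat P\le\int(\widehat Lu)^2\,d\widehat P$. Together with (14), this gives
$$\int|v|\,dP_0\le C\sigma d^{1/4}\|\widehat Lu\|_{L^2(\widehat P)}.$$
The left side equals $\int|\nabla\tilde u|\,dP_1$. Applying (9) to $\tilde u$ under $P_1$, we obtain
$$\inf_c\|u-c\|_{L^1(P_0)}\le C\Lambda\,\|\widehat Lu\|_{L^2(\widehat P)}.\tag{15}$$
By (F5) and (13), inequality (15) extends to the domain of the self-adjoint operator $\widehat L$.

Let $F$ be 1-Lipschitz for the metric $H$. Then $F\in L^2(\widehat P)$ and $\int\langle H^{-1}\nabla F,\nabla F\rangle\,d\widehat P\le1$. By completeness, $F$ lies in the form domain of $\widehat L$. Put $u=e^{\Lambda\widehat L}F$. The spectral theorem, with $(1-e^{-z})^2\le z$ and $ze^{-2z}\le1$ for $z\ge0$, gives
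$$\|F-u\|_{L^2(\widehat P)}\le\Lambda^{1/2},\qquad\|\widehat Lu\|_{L^2(\widehat P)}\le\Lambda^{-1/2}.$$
By (13) and (15), $\inf_c\|F-c\|_{L^1(P_0)}\le C\Lambda^{1/2}$. Now (F3) and (F4) show that $(\mathbb R^d,H,P_0)$ has Poincaré constant at most $C\Lambda$.

For $u\in C_c^\infty$ it follows that
$$\int\langle Hv,v\rangle\,dP_0=-\int u\,Lu\,dP_0\le\Big(C\Lambda\int\langle Hv,v\rangle\,dP_0\Big)^{1/2}\|Lu\|_{L^2(P_0)}.$$
Hence
$$\int\langle Hv,v\rangle\,dP_0\le C\Lambda\int(Lu)^2\,dP_0.\tag{16}$$

**Step 3: a combined metric.** Define a Riemannian metric by
$$|z|_G^2=\Lambda^{-1}\langle Hz,z\rangle+\big\|H^{-1/2}(\partial_zH)H^{-1/2}\big\|_F^2 .$$
By (12) and (16), $\int|v|_G^2\,dP_0\le C\int(Lu)^2\,dP_0$. So for bounded locally Lipschitz $F$,
$$-\int F\,Lu\,dP_0=\int dF(v)\,dP_0\le C\Big(\int|\nabla_GF|_G^2\,dP_0\Big)^{1/2}\|Lu\|_{L^2(P_0)} .$$
By (F5), we may let $-Lu$ tend to $F-\mathbb EF$ in $L^2(P_0)$. Thus $(\mathbb R^d,G,P_0)$ has Poincaré constant at most $C$.

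**Step 4: from paths to exchanges.** Let $\pi(A),\pi(B)\ge\eta$. By (F2), there are $(x,Tx)\in A$, $(x',Tx')\in B$ and a smooth path $(x_s)_{s\in[0,1]}$ from $x$ to $x'$ of $G$-length $r\le C\log(2/\eta)$.

Write $H_s=H(x_s)$ and $|z|_s^2=\langle H_sz,z\rangle$. For fixed $z\ne0$,
$$\Big|\frac d{ds}\log|z|_s^2\Big|\le\big\|H_s^{-1/2}\dot H_sH_s^{-1/2}\big\|_F\le|\dot x_s|_G.$$
Hence $|z|_t\le e^{r/2}|z|_s$ for all $s,t$. Also $\int_0^1|\dot x_s|_s\,ds\le\Lambda^{1/2}r$. Therefore
$$\begin{aligned}\langle x'-x,Tx'-Tx\rangle&=\int_0^1\!\!\int_0^1\langle\dot x_s,H_t\dot x_t\rangle\,ds\,dt\\&\le e^{r/2}\Big(\int_0^1|\dot x_s|_s\,ds\Big)^2\le\Lambda r^2e^{r/2}\le(2/\eta)^C\Lambda .\qquad∎\end{aligned}$$

### A.4 Proof of Lemma 4.4

For every real $a$,
$$\sqrt{(1+a)_+}\ge1+a/2-a^2/2 .$$
For $a<-1$ the right side is negative. Otherwise, $1+a/2-\sqrt{1+a}=(\sqrt{1+a}-1)^2/2\le a^2/2$.

Apply this to (2) with $a=2(U_0(x)+U_1(y))/W$. For $x\in\Omega_0$ and $y\in\Omega_1$ we get
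$$|x-y|\ge W+U_0+U_1-2(U_0+U_1)^2/W\ge r_0(x)+r_1(y).$$
Thus $f^*$ is finite and 1-Lipschitz, with $f^*\le-r_0$ on $\Omega_0$ and $f^*\ge r_1$ on $\Omega_1$. This says $\xi_i\ge-4U_i^2/W$. Equality in (2) gives $\xi_0+\xi_1=-S_{f^*}\le0$. Consequently
$$S_{f^*}\le4(U_0^2+U_1^2)/W,\qquad|\xi_0|+|\xi_1|\le8(U_0^2+U_1^2)/W.\tag{17}$$
Taking expectations gives $\Delta(f^*)\le8\sigma^2/W$ and $\mathbb E|\xi_i|\le16\sigma^2/W$.

Now assume (S), and let $p\ge2$. Put $K_p=\max_i\|U_i\|_p$, which is finite by (1) and (F6). By (1), (2) and (F6),
$$K_p^2\le\frac{\sigma^2p}{W^2}\,\big\||X-Y|^2\big\|_{p/2}\le\sigma^2p\,(1+4K_p/W).$$
Hence $K_p\le\sigma\sqrt p+4\sigma^2p/W$.

If $\sigma\sqrt p\le W$, then $K_{2p}\le C\sigma\sqrt p$, and (17) gives $\|\xi_i\|_p\le C\sigma^2p/W$. If $\sigma\sqrt p>W$, apply (F6) to $f^*$ to get
$$\|\xi_i\|_p\le|\mathbb E\xi_i|+\sigma\sqrt p+K_p\le C\sigma^2p/W .$$
Markov's inequality with $p=\max\{2,\log(1/\eta)\}$ finishes the proof. ∎

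### A.5 Proofs of Theorem 3.2 and Corollary 3.3

Since $h$ is nonconstant, each $M_h(\cdot,k)$ is finite and 1-Lipschitz. For $k_i\ne k_j$, put
$$g_{ij}=M_h(\cdot,k_i)-M_h(\cdot,k_j).$$
This is a score. At each point, at most one of its two terms is nonzero. If the first is positive at $x$ and the second at $x'$, the open balls with these radii are disjoint, so the radii sum to at most $|x-x'|$. Apart from this case and its mirror image, one term vanishes at both points.

For each oriented pair, apply Lemma 4.2 to $(P_j,P_i)$ with $f=f_{ij}$ and $g=g_{ij}$. Call the offset $c_{ij}$; it does not depend on $\eta$. Bound $Z_0$ and $Z_1$ by Theorem 4.3. Bound the slack by Lemma 4.4, using its tail bound under (S) and Markov's inequality under (L). Use failure probability $\eta/(3N)$ for each of the three terms. By antisymmetry, we obtain for both orders of the pair
$$P_i\big(g_{ij}>f_{ij}+c_{ij}+\delta(\eta)\big)\le\eta/N .$$
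If $M_h(x,k_i)>0$, then $g_{ij}(x)=M_h(x,k_i)$ for every $j$ with $k_j\ne k_i$. A union bound over $j$ proves the first claim of the theorem. The second follows from (3), and it implies the first claim of the corollary.

Under (S), integrating the tail bound gives $\|(M_h-M_{h_c})_+\|_p\le C\sigma^2(p+\log N)/W$. Let $X'$ be an attack on $h_c$. When it succeeds, $|X'-X|\ge M_{h_c}$. On this event, move $X$ instead to a point misclassified by $h$ at distance at most $M_h+\sigma^2/W$. This point can be chosen measurably from a countable dense subset of the error set. Off this event, leave $X$ fixed.

The new attack succeeds against $h$ at least as often. Its displacement is at most
$$|X'-X|+(M_h-M_{h_c})_++\sigma^2/W.$$
Minkowski's inequality completes the proof. ∎

### A.6 Proofs of Theorem 3.4 and Corollary 3.5

Dropping the positive parts in the definition of regret gives $\operatorname{Regret}(f)\ge\Delta(f)-\Delta(g)$ for every score $g$. Taking $g=f^*$ proves the lower bound.

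The tail bound in Lemma 4.2 gives $\mathbb EZ_i\le\int_0^1b(\eta)\,d\eta$. By (4),
$$\operatorname{Regret}(f)\le\Delta(f)+2\int_0^1b(\eta)\,d\eta .$$
Under (S), the integral is at most $8\sigma^2/W$. Under (L), let $C_1\ge1$ be the exponent in Theorem 4.3(b), and put $\gamma=1/(2C_1)$. Since $\min(a,a')\le a^\gamma a'^{\,1-\gamma}$,
$$b(\eta)\le C\sigma\,(\sigma d^{1/4}/W)^\gamma\,(2/\eta)^{1/2}\log(2/\eta).$$
This is integrable in $\eta$, which proves the theorem.

For the corollary, let $q$ be the law of $t$. For $t>1/2$, put
$$\Delta_t(f)=(2t-1)W-\mathbb Ef(X_t)+\mathbb Ef(X_{1-t}).$$
Since $t\mapsto\mathbb Ef(X_t)$ is $W$-Lipschitz, $0\le\Delta_t(f)\le\Delta_1(f)=\Delta(f)$. By the symmetry of $q$, the loss $\mathcal L(f)$ equals a constant independent of $f$ plus
$$\int_{(1/2,1]}(2t-1)\Delta_t(f)\,q(dt)\ \in\ [\Delta(f)/4,\ \Delta(f)/2].$$
So $\mathcal L(f)\le\mathcal L(f^*)+\zeta$ implies $\Delta(f)\le4\zeta+2\Delta(f^*)$. Apply Lemma 4.4 and the theorem. ∎

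### A.7 Proof of Theorem 4.5

**Part (a).** For the upper bound, use the classifiers $h_c$, inequality (3) and the bound on $\xi_0,\xi_1$ in Lemma 4.4.

For the lower bound, let $h$ be nonconstant and take the offset $c$ from Theorem 3.2. Apply that theorem and Lemma 4.4 with $\eta/2$. Outside an event of probability $\eta$ in each class, $M_h>\varepsilon$ implies $W/2+U_0-c>\varepsilon-\delta$ on class 0 and $W/2+U_1+c>\varepsilon-\delta$ on class 1. Thus $R_\varepsilon(h)\ge\rho(\varepsilon-\delta)-\eta$. Constant classifiers have error at least $\min(w_0,w_1)$, which bounds $\rho$ from above.

**Part (b).** The optimal map is $x\mapsto m_1+A(x-m_0)$, where $\Sigma_0^{1/2}A\Sigma_0^{1/2}=(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}$. Up to a constant,
$$2WU_0(x)=-2\langle m,x-m_0\rangle+(x-m_0)^\top(I-A)(x-m_0).$$
After diagonalization,
$$U_0=\sum_j\big[a_jG_j+\lambda_j(G_j^2-1)\big],$$
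with independent standard normals $G_j$. Here $\sum_ja_j^2=m^\top\Sigma_0m/W^2$, and the $\lambda_j$ are the eigenvalues of $\big(\Sigma_0-(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\big)/(2W)$. Both matrices in this difference lie between $0$ and $\sigma^2I$, so $|\lambda_j|\le\sigma^2/(2W)$. The variance of $U_0$ is $\sum_j(a_j^2+2\lambda_j^2)=s_0^2$.

Gaussian integration by parts shows that $\tau=\sum_j(a_j+\lambda_jG_j)(a_j+2\lambda_jG_j)$ satisfies the hypothesis of (F7). It has mean $s_0^2$ and variance
$$\sum_j(9a_j^2\lambda_j^2+8\lambda_j^4)\le9s_0^2\max_j\lambda_j^2.$$
Hence $d_{TV}(U_0,N(0,s_0^2))\le3\sigma^2/(Ws_0)$, and likewise for $U_1$. Now apply part (a) with $\eta=\sigma/W$, using that $Q$ is Lipschitz and that $s_i\le\sigma$.

Finally, $W^2=|m|^2+\operatorname{tr}\big((I-A)\Sigma_0(I-A)\big)$, and
$$\|\Sigma_0^{1/2}(I-A)\Sigma_0^{1/2}\|_F^2\ge\lambda_{\min}(\Sigma_0)\operatorname{tr}\big((I-A)\Sigma_0(I-A)\big).$$
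This gives $s_0^2\ge\lambda_{\min}(\Sigma_0)/2$. The case of $s_1$ is symmetric. ∎

### A.8 Proof of Proposition 5.1

Let $A_\pm$ have $P_0$-mass $p$, and let $B_\pm$ have $P_1$-mass $p$. Write $D_{st}=W_1\big(P_0(\cdot\mid A_s),P_1(\cdot\mid B_t)\big)$. Take $g$ to be a Kantorovich–Rubinstein potential for $D_{ss}$, and restrict the two integrals in the regret to $A_s$ and $B_s$. The offset cancels, leaving
$$\operatorname{Regret}(f)\ge p\,\big(D_{ss}-\mathbb E_{P_1}[f\mid B_s]+\mathbb E_{P_0}[f\mid A_s]\big).$$
Add these inequalities for $s=\pm$, and pair $B_s$ with $A_{-s}$. Since $f$ is 1-Lipschitz,
$$\operatorname{Regret}(f)\ge\frac p2\,\big(D_{++}+D_{--}-D_{+-}-D_{-+}\big).\tag{18}$$

**Part (a).** Take $A_\pm=\{\mp x_2>0\}$ and $B_\pm=\{\pm y_2>0\}$, so $p=1/2$. The crossed conditional laws are translates, so $D_{+-}=D_{-+}=W$. For the uncrossed laws, the means differ by $W$ in the first coordinate and by more than $3\sigma/2$ in the second. By (18), for $W\ge\sigma$,
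$$\operatorname{Regret}(f)\ge\tfrac12\Big(\sqrt{W^2+9\sigma^2/4}-W\Big)\ge\frac{\sigma^2}{3W}.$$

**Part (b).** Let $d=2n$. Take $\theta,\theta'$ uniform on $S^{n-1}$ and $a,b$ uniform on $[-1,1]$, all independent. Let $P_0$ and $P_1$ be the laws of
$$X=(\sqrt n\,\theta,\ a\theta),\qquad Y=(b\theta',\ \sqrt n\,\theta').$$
The uniform measure on $\sqrt n\,S^{n-1}\times[-1,1]$ has Poincaré constant $n/(n-1)\le2$. Each $P_i$ is its image under a map whose differential has squared norm at most $1+1/n$. So both Poincaré constants are at most 4.

For all values of the parameters,
$$|X-Y|^2=2n+a^2+b^2-2\sqrt n\,(a+b)\langle\theta,\theta'\rangle .$$
In particular, $W=(1+o(1))\sqrt d$.

Take $A_\pm=\{\pm a\ge1/2\}$ and $B_\pm=\{\mp b\ge1/2\}$, so $p=1/4$. On uncrossed pairs of events, $|a+b|\le1/2$, so $D_{++},D_{--}\ge\sqrt{2n-\sqrt n}$. On crossed pairs, $a+b$ has a fixed sign and $|a+b|\ge1$. The coupling $\theta'=\pm\theta$ with that sign gives $D_{+-},D_{-+}\le\sqrt{2n+2-2\sqrt n}$. By (18),
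$$\operatorname{Regret}(f)\ge\tfrac14\Big(\sqrt{2n-\sqrt n}-\sqrt{2n+2-2\sqrt n}\Big).$$
As $n\to\infty$, the right side tends to $1/(8\sqrt2)>1/12$. ∎
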